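\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\title{Invariant Causal Prediction with Local Models:\\ Arbitrary Mechanisms and the Minimax Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to find the causal parents of a target whose regression function may change freely between environments, so that only its noise variance is shared. Mey and Castro showed that the parents of a linear target are generically identifiable if the covariates follow an acyclic additive noise model that is polynomial in the target. We prove this for arbitrary measurable mechanisms and with hidden variables, requiring an additive noise component only at the descendants of the target. With a minimum risk rule the coefficients need not be generic, and if the additive components are Gaussian the target may be nonparametric. We then determine how much data identification takes. Suppose that there are $D$ covariates and at most $s$ parents, that the noise scales of the descendants are random, and that $m$ unknown environments share the noise variance of the target. With all other parameters fixed, the minimax sample size per environment is $\Theta(D^{2s/(m-1)})$. Without sparsity, and with $E$ environments that all share the variance, it is $4^{D/(E-1)}$ up to polynomial factors.
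\end{abstract}

\section{Introduction}

Our goal is to decide which of $D$ covariates are direct causes of a target, using data from several \emph{environments}. Invariant causal prediction (ICP), due to \citet{peters}, does so by searching for covariates whose relation to the target is the same everywhere. This can be too much to ask. Think of factories that measure the quality of a product with the same type of instrument. The same process variables matter at every site, but their effects depend on the local equipment, and only the precision of the instrument is common to all sites.

\citet{mey} introduced localized ICP (L-ICP) for such situations. It fits one linear model per environment and compares the residuals. Their main result, Theorem 1, states that for almost all coefficients and noise variances, no set that omits a parent has invariant residuals. It assumes a fully observed, acyclic, additive noise model in which the children of the target depend on it polynomially. It also leaves open how close to invariant a wrong set may come, and hence how much data is needed.

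We strengthen this theorem in two respects. First, we remove the restrictions on the mechanisms (Theorem~\ref{thm:linear}), and we give versions that hold for every coefficient vector and for nonparametric targets (Theorems~\ref{thm:linear} and~\ref{thm:nonpar}). Second, we make it quantitative. If there are $N$ candidate parent sets and $m$ environments with a common noise variance, then about
\[
N^{2/(m-1)}
\]
observations per environment suffice for a pruned version of L-ICP (Theorem~\ref{thm:upper}), and no method achieves a smaller exponent (Theorem~\ref{thm:lower}). In particular, two environments identify the parents, but without sparsity they require about $4^D$ observations. Polynomial sample sizes become possible exactly when the number of environments is at least of order $D/\log D$.

Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:ident} treats identifiability in the population. Section~\ref{sec:finite} presents the estimator together with the upper and lower bounds, and Section~\ref{sec:discussion} describes what remains open. Complete proofs are in the appendix.

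\section{Related work}\label{sec:related}

Most of the theory that followed \citet{peters} keeps the mechanism of the target fixed across environments. This is the case for the nonlinear tests of \citet{heinze}, the finite sample guarantees of \citet{fan} and \citet{gufair}, and the risk invariance method of \citet{negdro}. \citet{montagna} identify the graph of a bijective nonlinear model from two auxiliary environments, with all mechanisms held fixed. These results do not cover a regression function that is chosen anew in each environment.

Selecting the most predictive invariant set goes back at least to \citet{rojas}. \citet{nguyen} use this rule to identify parents, and argue by d-separation that an invariant set stays invariant when the descendants of the target are removed. We borrow the rule, and Lemma~\ref{lem:peel} is an analogue of that step. Our invariance is an equality of two numbers and not a conditional independence, so it needs a different proof.

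Among works that let coefficients change, the closest is \citet{mey}. Their finite sample theorems concern one fixed wrong set, assume independent Gaussian covariates, and take the gap between residual variances as given. \citet{dci} orient edges in linear Gaussian models by comparing residual variances, under a faithfulness condition. \citet{du} allow interventions on the target in linear models through an invariant matching property.

\citet{goddard} give lower bounds on the error probability of ICP with a common coefficient vector. \citet{uhler} showed, for faithfulness, that a null set of bad parameters can have a large neighborhood. Our lower bound reflects the same phenomenon, and it applies to all estimators. Combining worst case mechanisms with random noise scales follows the idea of smoothed analysis \citep{spielman}.

\section{Setting}\label{sec:setting}

In each environment $e\in[E]$ we observe a target $Y^e\in\R^{n^e}$ and covariates $X^e\in\R^{n^e\times D}$. We write $X^e_d$ for a column and $X^e_S$ for the columns in $S\subseteq[D]$, and we drop $e$ when it is clear. For $x,y\in\R^n$ let $\langle x,y\rangle_n=x^Ty/n$, with norm $|\cdot|_n$, while $|\cdot|_2$ is the Euclidean norm. For random vectors let $\langle U,U'\rangle=\Ex\langle U,U'\rangle_n$, with norm $\|\cdot\|$. The set of causal parents is $S^*$.

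\begin{ass}\label{ass:target}
For every $e\in[E]$ the observations are square integrable and
\[
Y^e=X^e\beta^e+\varepsilon^e ,
\]
where $\beta^e$ vanishes outside $S^*$ and $\langle\varepsilon^e,X^e_u\rangle=0$ for all $u\in S^*$.
\end{ass}

We put $\sigma_e^2=\|\varepsilon^e\|^2$ and define the \emph{risk} of a set $S$ by
\[
R^e_S=\min_{\gamma}\|Y^e-X^e_S\gamma\|^2 ,
\]
so that $R^e_{S^*}=\sigma_e^2$. The null hypothesis $H_{0,S}$ of \citet{mey} says that all entries of the minimizing residuals, in all environments, have one distribution. It implies $R^e_S=R^v_S$ for all $e,v$. They assume that the noise has a common law, which makes $H_{0,S^*}$ true. In the population, L-ICP returns the intersection of all $S$ for which $H_{0,S}$ holds.

\subsection{Additional Notation}

Our assumptions refer to an unknown set $A$ with $S^*\subseteq A\subseteq[D]$, whose elements we call \emph{upstream}, and to an unknown ordering of the remaining \emph{downstream} covariates. In a causal graph, $A$ is the set of non-descendants of the target and the ordering is topological. For a downstream $d$, the set $B(d)$ consists of $A$ and the downstream covariates that precede $d$.

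\section{On the identifiability of causal parents}\label{sec:ident}

\subsection{Linear local models}

The parameters of an environment are its coefficients $\beta\in\R^{S^*}$ and the noise scales $t=(t_d)_{d\notin A}$ of its downstream covariates.

\begin{ass}\label{ass:cov}
The environment has the following properties.
\begin{enumerate}
\item[(i)] The variables $(X_A,\varepsilon)$ do not depend on $(\beta,t)$, and $\|X_A\theta\|>0$ for all $\theta\neq0$.
\item[(ii)] Each downstream covariate has the form
\[
X_d=W_d+\Xi_d\,t_d,\qquad t_d\in(0,\infty)^{k_d}.
\]
The random vector $W_d$ and the random $n\times k_d$ matrix $\Xi_d$ may depend, in any jointly measurable way, on $\beta$ and on the scales of the covariates preceding $d$. They do not depend on the other scales.
\item[(iii)] The matrix $\Xi_d$ is not almost surely zero. Its columns are square integrable and orthogonal, with respect to $\langle\cdot,\cdot\rangle$, to $Y$ and to $X_u$ for all $u\in B(d)$.
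\end{enumerate}
\end{ass}

Parameter values at which an observed variable is not square integrable are disregarded. The basic case is $k_d=1$, with one noise level per covariate. A diagonal $\Xi_d$ gives one noise level per observation, as in \citet{mey}. The upstream covariates need not follow any structural model, so they may be discrete, confounded or subject to feedback. The term $W_d$ can be any measurable function of the target, earlier covariates, hidden variables and further noise.

Besides the intersection used by L-ICP we consider a second rule. Given two environments $e\ne v$, call $S$ \emph{invariant} if $R^e_S=R^v_S$, and let
\begin{equation}\label{eq:rule}
\bar S=\bigcap\{S:\ S\text{ minimizes }R^e_S\text{ among the invariant sets}\}.
\end{equation}
By a quadric we mean the zero set of a polynomial of degree two.

\begin{thm}\label{thm:linear}
Let Assumption~\ref{ass:target} hold, let environment $e$ satisfy Assumption~\ref{ass:cov}, and let $v\neq e$.
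\begin{enumerate}
\item[(a)] Fix any distribution for environment $v$. For every $\beta^e$ outside a finite union of quadrics, and for almost every $t^e$, the hypothesis $H_{0,S}$ is false for all $S\not\supseteq S^*$.
\item[(b)] Suppose instead that $v$ satisfies Assumption~\ref{ass:cov} with the same $A$, ordering and dimensions $k_d$. Fix $\beta^v$ and impose $t^v=t^e$. Then the conclusion of (a) still holds.
\item[(c)] Fix any distribution for environment $v$ with $\sigma_v=\sigma_e$, and suppose that $\langle\varepsilon^e,X^e_u\rangle=0$ for all $u\in A$. For \emph{every} $\beta^e$ and almost every $t^e$,
\[
\{u:\beta^e_u\neq0\}\subseteq\bar S\subseteq S^* .
\]
\end{enumerate}
\end{thm}

Part (a) contains Theorem 1 of \citet{mey}, as we verify in Appendix~\ref{app:contains}. Part (b) treats noise levels that are equal in the two environments, a case that a statement about almost every $t^e$ for fixed $v$ does not cover. Part (c) recovers $S^*$ whenever all parents are active in $e$, whether or not the coefficients differ between the environments. All three parts rest on the next lemma.

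\begin{lem}\label{lem:peel}
Fix $S\subseteq[D]$ and the coefficients.
\begin{enumerate}
\item[(a)] Let $e$ satisfy Assumption~\ref{ass:cov} and let $c\in\R$. For almost every $t^e$, if $R^e_S=c$ then $R^e_{S\cap A}=c$.
\item[(b)] In the situation of Theorem~\ref{thm:linear}(b), for almost every $t^e$, if $R^e_S=R^v_S$ then $R^e_{S\cap A}=R^v_{S\cap A}$.
\end{enumerate}
\end{lem}

\textit{\textbf{Sketch Proof.} The proof of \citet{mey} already isolates the noise of a sink node, but it needs the risk to be rational in $\beta^e$. We use only the dependence on the scale of the last downstream covariate in $S$. That noise has passed through no mechanism of the other variables in $S$, so the risk is rational in its scale whatever the mechanisms are. An equality of risks on a set of positive measure is then an identity, and it survives the removal of that covariate. We repeat this until no downstream covariate is left.}

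\medskip
\citet{mey} attribute the need for generic noise variances to their method of proof. The next example shows that this need is real, even in their own model class.

\begin{prop}\label{prop:counter}
In every environment, let the observations be independent copies of
\[
X_1\sim\mathrm{Bernoulli}(1/2),\qquad Y=\beta^eX_1+\varepsilon,\qquad X_2=\tfrac12(1+X_1)Y+\delta,
\]
where $X_1,\varepsilon,\delta$ are independent and $\varepsilon,\delta$ are centered Gaussians with variances $1$ and $1/8$. Then $H_{0,\{2\}}$ is true for all values of $(\beta^e)_{e\in[E]}$.
\end{prop}

\subsection{Nonparametric local models}

If the additive components are Gaussian, the target need not be linear. Here the observations within an environment are identically distributed and the symbols refer to a single observation. We replace the risk by
\[
V^e_S=\Ex\big[(Y^e-\Ex[Y^e\mid X^e_S])^2\big].
\]

\begin{ass}\label{ass:nonpar}
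For $j\in\{e,v\}$ the target $Y^j=g^j(X^j_{S^*})+\varepsilon^j$ is square integrable, where $g^j$ is measurable, $\Ex[\varepsilon^j\mid X^j_{S^*}]=0$ and $\Ex[(\varepsilon^j)^2]=\sigma^2$. The distribution in $v$ is fixed, and in $e$ the following hold.
\begin{enumerate}
\item[(i)] The variables $(X_A,Y)$ do not depend on $t$, and $\Ex[\varepsilon\mid X_A]=0$. If $T\subseteq A$ omits a parent, then $g^e(X_{S^*})$ is not almost surely equal to a function of $X_T$.
\item[(ii)] Each downstream covariate is $X_d=W_d+t_d\xi_d$ with $t_d>0$. Here $W_d$ is as in Assumption~\ref{ass:cov}(ii), and $\xi_d$ is standard Gaussian and independent of $(Y,W_d,X_{B(d)})$.
\end{enumerate}
\end{ass}

The last condition in (i) says that no parent is redundant. No relation between $g^e$ and $g^v$ is assumed.

\begin{thm}\label{thm:nonpar}
Under Assumption~\ref{ass:nonpar}, define $\bar S$ by \eqref{eq:rule} with $V$ in place of $R$ throughout. Then $\bar S=S^*$ for almost every $t^e$.
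\end{thm}

\section{Proposed Approach and Finite Sample Results}\label{sec:finite}

We return to linear targets, with $n$ observations in each environment. To give ``almost every $t$'' a quantitative meaning we draw the scales from bounded densities. All probabilities and norms in this section include this draw. Fix integers $1\le s\le D$ and $2\le m\le E$, and constants $K\ge1$ and $0<b\le1$.

\begin{ass}\label{ass:finite}
The environments are independent and have a common upstream set $A$. Each satisfies $Y=X\beta+\varepsilon$ and the following conditions.
\begin{enumerate}
\item[(i)] We have $|S^*|\le s$, $|\beta_u|\ge b$ for $u\in S^*$, and $\beta_u=0$ otherwise.
\item[(ii)] The noise $\varepsilon$ is independent of $X_A$ and has i.i.d.\ entries with $\Ex\exp(\lambda\varepsilon_i)\le\exp(K\lambda^2/2)$ for all $\lambda\in\R$.
\item[(iii)] The rows of $X_A$ are i.i.d. If $\theta$ has at most $2s$ nonzero entries, then $U=(X_A\theta)_1$ satisfies $\Ex U^2\ge|\theta|_2^2/K$ and $\Ex U^4\le K(\Ex U^2)^2<\infty$.
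\item[(iv)] Each downstream covariate is $X_d=W_d+t_d\xi_d$, where $t_d$, $\xi_d$ and $(Y,W_d,X_{B(d)})$ are mutually independent. The scalar $t_d$ is at least $1/K$ and has a density bounded by $K$. The entries of $\xi_d$ are i.i.d.\ with mean $0$, variance $1$ and fourth moment at most $K$. Finally, $\|W_d\|^2\le K$ and $\|Y\|^2\le K$.
\end{enumerate}
At least $m$ of the variances $\sigma_1^2,\dots,\sigma_E^2$ are equal.
\end{ass}

The downstream mechanisms are restricted only through a second moment, and they may change between environments, as may their ordering. The target noise need not be Gaussian or have a common law. We know neither the shared variance nor which environments share it.

A descendant with a tiny regression coefficient barely affects the risk, so changes in its noise level are hard to detect. We therefore discard all sets that contain a weak predictor. Let $\hat\beta^e_S$ be the least squares coefficients of $Y^e$ on $X^e_S$, and let $\hat R^e_S=|Y^e-X^e_S\hat\beta^e_S|_n^2$. We call $S$ \emph{strong} in $e$ if $X^e_S$ has full column rank and every entry of $\hat\beta^e_S$ has absolute value at least $b/2$.

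\begin{center}
\fbox{\parbox{0.85\textwidth}{
\textbf{Input:} the data, $s$, $m$, $b$ and a tolerance $\eta$.\\
\textbf{Output:} an estimate $\hat S$ of the causal parents.
\begin{enumerate}
\item Retain each $S\subseteq[D]$ with $|S|\le s$ that is strong in every environment and for which at least $m$ of the values $\hat R^1_S,\dots,\hat R^E_S$ lie in an interval of length $\eta$.
\item Return a retained set that minimizes $\sum_e\hat R^e_S$, or $\emptyset$ if no set is retained.
\end{enumerate}}}

\smallskip
Algorithm 1: Pruned L-ICP.
\end{center}

The next lemma is the finite sample counterpart of Lemma~\ref{lem:peel}. It concerns the empirical risk directly. We thus never need risks that involve descendants to concentrate, which is why a second moment is enough.

\begin{lem}\label{lem:ball}
Let Assumption~\ref{ass:finite} hold, and let $|S|\le s$ and $S\not\subseteq A$. For every environment $e$ and every interval $I$ of length $|I|$,
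\[
\Pb\big(S\text{ is strong in }e\text{ and }\hat R^e_S\in I\big)\le\frac{16K^2}{b^2}\,|I|+\frac{336K^3b^{-2}+4s}{n}.
\]
\end{lem}

\subsection{Finite Sample Results}

Let $N=\sum_{k=0}^s\binom Dk$ be the number of candidate sets.

\begin{thm}\label{thm:upper}
There are constants $C_1,C_2$, depending only on $K$, with the following property. Let $\alpha\in(0,1)$, $\ell=\log(10E/\alpha)$ and $\eta=C_1\sqrt{(s+\ell)/n}$. If Assumption~\ref{ass:finite} holds and
\begin{equation}\label{eq:n}
n\ \ge\ C_2\left[\frac{s+\ell}{b^4}\left(\frac N\alpha\binom Em\right)^{\frac2{m-1}}+\frac{\log N}{b^2}\right],
\end{equation}
then Algorithm 1 returns $S^*$ with probability at least $1-\alpha$.
\end{thm}

The factor $\binom Em^{2/(m-1)}$ is at most $E^4$, and it equals one when all environments share the variance. For $m=E=1+\lceil\log(N/\alpha)\rceil$, the required sample size is logarithmic in $D$. With few environments it is much larger, and our last theorem shows that this cannot be avoided.

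\begin{thm}\label{thm:lower}
Let $K\ge4$, $b\le1/(8s)$ and $1\le k\le s$. For every $n$ and every estimator $\hat S$, possibly randomized, there is a model satisfying Assumption~\ref{ass:finite}, with linear mechanisms and Gaussian noise, in which
\[
\Pb(\hat S=S^*)\le 2\,(2n)^{\frac{m-1}2}\Big/\binom Dk .
\]
\end{thm}

\textit{\textbf{Sketch Proof.} We construct models in which the parent set affects each environment only through one variance. From $n$ observations one can distinguish about $\sqrt n$ values of a variance. One environment is used up by the unknown noise level, so the data can separate only about $n^{(m-1)/2}$ parent sets.}

\medskip
Let $n^*$ be the smallest $n$ for which some estimator returns $S^*$ with probability at least $1-\alpha$ in every model satisfying Assumption~\ref{ass:finite}.

\begin{cor}\label{cor:rate}
Fix $K\ge4$ and $\alpha\in(0,1/2]$.
\begin{enumerate}
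\item[(a)] For fixed $s$, $m$, $E$ and $b\le1/(8s)$, we have $n^*=\Theta\big(D^{2s/(m-1)}\big)$ as $D\to\infty$.
\item[(b)] For $s=D$, $m=E$ and $b=1/(8D)$, the value $n^*$ equals $4^{D/(E-1)}$ up to a factor polynomial in $D$ and $\log E$.
\end{enumerate}
\end{cor}

\citet{mey} show that the power of their test against one wrong set with a given variance gap tends to one exponentially fast in $n$. Corollary~\ref{cor:rate} is consistent with this. Recovery requires all wrong sets to be excluded at once, and with few environments some of them have very small gaps.

\section{Discussion}\label{sec:discussion}

We have shown that a shared noise variance identifies the causal parents under arbitrary mechanisms, and we have found the exponent that governs the exchange between environments and observations. Several limitations remain.

\paragraph{Computation.} Algorithm 1 visits all $N$ sets. For global models, deciding whether a nontrivial invariant predictor exists is NP-hard in the worst case \citep{guhard}. We do not know whether random scales and many environments permit a fast algorithm for local models.

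\paragraph{Tuning and false positives.} The algorithm uses bounds on $b$ and $K$, and our guarantee for it requires \eqref{eq:n}. Under Gaussian target noise with a common variance, the original L-ICP controls false positives at every sample size. It remains the safer choice when that is the main concern.

\paragraph{Remaining gaps.} Our bounds agree in their dependence on $D$, but we have not matched the polynomial factors in $s$, $1/b$, $E$ and $1/\alpha$. Theorem~\ref{thm:upper} needs scales that are drawn independently in each environment. For equal scales and for nonparametric targets we have only the population results of Section~\ref{sec:ident}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:peel}}

The risk is an infimum over rational $\gamma$ of Borel functions of the parameters, so all parameter sets below are Borel. There is nothing to prove if $S\subseteq A$. Otherwise let $d$ be the last downstream element of $S$, and let $S'=S\setminus\{d\}$. By induction on $|S\setminus A|$, it suffices to prove both implications with $S'$ in place of $S\cap A$. By Fubini's theorem we may fix all scales except $t_d$. We may also assume that $Y$, $X_{S'}$ and $W_d$ are square integrable, since otherwise every $t_d$ is disregarded.

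Let $P$ be the projection, with respect to $\langle\cdot,\cdot\rangle$, onto the orthogonal complement of the span of the columns of $X_{S'}$. Since $S'\subseteq B(d)$, none of $P$, $Y$, $W_d$ and $\Xi_d$ depends on $t_d$. By Assumption~\ref{ass:cov}(iii), the columns of $\Xi_d$ are fixed by $P$ and orthogonal to $PY$. Hence
\[
a:=\langle PY,PX_d\rangle=\langle PY,W_d\rangle
\]
does not depend on $t_d$, and
\[
Q(t_d):=\|PX_d\|^2=\|PW_d+\Xi_dt_d\|^2
\]
is a polynomial of degree exactly two, because $\Xi_d$ is not zero. Outside the null set where $Q$ vanishes,
\[
R_S=R_{S'}-\frac{a^2}{Q(t_d)} .
\]

(a) Suppose that $R_S=c$ on a set of values $t_d$ of positive measure. Then $(R_{S'}-c)Q=a^2$ is an identity of polynomials. Comparing degrees gives $R_{S'}=c$.

(b) Suppose that $R^e_S=R^v_S$ on a set of positive measure. Then, identically,
\[
(R^e_{S'}-R^v_{S'})\,Q^eQ^v=(a^e)^2Q^v-(a^v)^2Q^e .
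\]
The product $Q^eQ^v$ has degree four, and the right side has degree at most two. Thus $R^e_{S'}=R^v_{S'}$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

For $T\subseteq A$, let $P_T$ project onto the orthogonal complement of the span of the columns of $X^e_T$. Then
\begin{equation}\label{eq:up}
R^e_T=\Big\|\sum_{u\in S^*}\beta^e_uP_TX^e_u+P_T\varepsilon^e\Big\|^2
\end{equation}
is a polynomial in $\beta^e$ that does not involve $t^e$. If $u\in S^*\setminus T$, the coefficient of $(\beta^e_u)^2$ is $\|P_TX^e_u\|^2$, which is positive by Assumption~\ref{ass:cov}(i).

(a) For each $S\not\supseteq S^*$, exclude the quadric $\{\beta^e:R^e_{S\cap A}=R^v_S\}$. For any remaining $\beta^e$, Lemma~\ref{lem:peel}(a) with $c=R^v_S$ gives $R^e_S\neq R^v_S$ for almost every $t^e$. Then $H_{0,S}$ is false. There are finitely many sets $S$, so this holds for all of them at once.

(b) The number $R^v_{S\cap A}$ does not depend on the scales. Exclude the quadrics $\{\beta^e:R^e_{S\cap A}=R^v_{S\cap A}\}$ for $S\not\supseteq S^*$, and apply Lemma~\ref{lem:peel}(b).

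(c) Under the orthogonality assumption, \eqref{eq:up} becomes $R^e_T=\sigma_e^2+\|P_TX^e\beta^e\|^2$. So $R^e_T\ge\sigma_e^2$, and by Assumption~\ref{ass:cov}(i) equality holds only if $T$ contains the support of $\beta^e$. Apply Lemma~\ref{lem:peel}(a) to each $S$ with $c=R^v_S$. For almost every $t^e$, every invariant set then satisfies $R^e_S=R^e_{S\cap A}\ge\sigma_e^2$. The set $S^*$ is invariant and has risk $\sigma_e^2$. It is therefore one of the minimizers in \eqref{eq:rule}, and every minimizer contains the support of $\beta^e$. \qed

\subsection{Derivation of the theorem of Mey and Castro}\label{app:contains}

In their model the graph is acyclic and $X_d=f_d(X_{\mathbf{PA}(d)})+\delta_d$, where the parents $\mathbf{PA}(d)$ may include the target. The entry $\delta_{d,i}$ has variance $\Delta_{d,i}>0$ and is independent of the $i$-th observation of the non-descendants of $d$. We read this independence jointly, as their proof does, and we read a change of variance as a rescaling of the centered noise.

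Let $A$ be the set of non-descendants of the target, fix their variances, and order the other covariates topologically. For $d\notin A$ put
\[
W_d=f_d(X_{\mathbf{PA}(d)})+\Ex\delta_d,\qquad t_{d,i}=\sqrt{\Delta_{d,i}},\qquad \Xi_d=\mathrm{diag}\big((\delta_{d,i}-\Ex\delta_{d,i})/t_{d,i}\big)_{i\in[n]}.
\]
Conditions (ii) and (iii) of Assumption~\ref{ass:cov} hold because the target and all of $B(d)$ are non-descendants of $d$. For (i), let $\theta\ne0$ and let $d$ be topologically last in its support. The covariance of $(X_A\theta)_1$ with $\delta_{d,1}$ is $\theta_d\Delta_{d,1}\neq0$, so $\|X_A\theta\|>0$.

Let $S\not\supseteq S^*$. The proof of Theorem~\ref{thm:linear}(a) shows that $\{R^e_S=R^v_S\}$ is null in $(\beta^e,t^e)$ for every value of $\beta^v$ and of the upstream variances. Squaring the scales preserves null sets. By Fubini's theorem this set is null in $(\beta^v,\beta^e,\Delta^e)$, and $H_{0,S}$ is false outside it. This is their statement. \qed

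\subsection{Proof of Proposition~\ref{prop:counter}}

Since $(1-X_1)X_1=0$, we have
\[
r:=Y-X_2=\tfrac12(1-X_1)\varepsilon-\delta .
\]
Using also $(1-X_1)(1+X_1)=1-X_1$, we obtain
\[
\Ex[rX_2]=\tfrac14\Ex[(1-X_1)\varepsilon^2]-\Ex[\delta^2]=\tfrac18-\tfrac18=0 .
\]
So $r$ is the least squares residual of $Y$ on $X_2$, and its law does not involve $\beta^e$. \qed

\subsection{Proof of Theorem~\ref{thm:nonpar}}

We first prove Lemma~\ref{lem:peel}(a) for $V$. Take a countable family of compactly supported continuous functions that is uniformly dense among all such functions. It is dense in $L^2$ of every Borel probability measure on $\R^{|S|}$. So $V_S$ is the infimum of $\Ex[(Y-\varphi(X_S))^2]$ over this family, and it is a Borel function of $t$.

Let $d$ be the last downstream element of $S$, let $S'=S\setminus\{d\}$ and $Z=X_{S'}$, and fix all scales except $t_d$. We claim that if $V_S$ takes the same value at two scales $t<t'$, then this value is $V_{S'}$. As for the incremental channel of \citet{guo}, we add the noise in two stages. Let $\xi'$ be a new independent standard Gaussian variable and put
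\[
U=W_d+t\xi_d,\qquad U'=U+\sqrt{t'^2-t^2}\,\xi' .
\]
Then $(Y,Z,U)$ and $(Y,Z,U')$ have the laws of $(Y,X_{S'},X_d)$ at the two scales. Write $\varphi(Z,U)=\Ex[Y\mid Z,U]$ and $\psi(Z,U')=\Ex[Y\mid Z,U']$. We also have $\varphi(Z,U)=\Ex[Y\mid Z,U,\xi']$, and so
\[
V_S(t')-V_S(t)=\Ex\big[(\varphi(Z,U)-\psi(Z,U'))^2\big].
\]
Suppose that this is zero. Given $(Z,U)$, the variable $U'$ has an everywhere positive density. Hence, for almost every value $(z,u)$ of $(Z,U)$, we have $\psi(z,x)=\varphi(z,u)$ for Lebesgue almost every $x$. Thus $\varphi(Z,U)=\int_0^1\psi(Z,x)\,dx$ almost surely. This is a function of $Z$, so it equals $\Ex[Y\mid Z]$, and the claim follows.

By the claim, at most one $t_d$ satisfies $V_S=c\neq V_{S'}$. Fubini's theorem and induction show that, for almost every $t^e$, $V^e_S=c$ implies $V^e_{S\cap A}=c$. We apply this to each $S$ with $c=V^v_S$. By Assumption~\ref{ass:nonpar}(i), every invariant set then satisfies
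\[
V^e_S=V^e_{S\cap A}=\sigma^2+\Ex\Big[\big(g^e(X_{S^*})-\Ex[g^e(X_{S^*})\mid X_{S\cap A}]\big)^2\Big]\ge\sigma^2,
\]
with equality only if $S\supseteq S^*$. Since $V^e_{S^*}=V^v_{S^*}=\sigma^2$, we conclude that $\bar S=S^*$. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $d$ be the last downstream element of $S$ in environment $e$, and write $\xi=\xi_d$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the column space of $X_{S\setminus\{d\}}$. Put
\[
y=Y-\Pi Y,\qquad w=W_d-\Pi W_d,\qquad z=\xi-\Pi\xi .
\]
By Assumption~\ref{ass:finite}(iv), the objects $t_d$, $\xi$ and $(\Pi,y,w)$ are mutually independent. Let $\mathcal G$ be the event that
\[
|z|_n^2\ge\frac12,\qquad|\langle w,z\rangle_n|\le\frac1{8K},\qquad|\langle y,z\rangle_n|\le\frac b{16K}.
\]

We first bound $\Pb(\mathcal G^c)$. We have $|z|_n^2=|\xi|_n^2-|\Pi\xi|_n^2$. Chebyshev's inequality gives $\Pb(|\xi|_n^2<3/4)\le16K/n$. Since $\Ex|\Pi\xi|_n^2\le s/n$, Markov's inequality gives $\Pb(|\Pi\xi|_n^2>1/4)\le4s/n$. Next, $\langle w,z\rangle_n=\langle w,\xi\rangle_n$ has second moment $\Ex|w|_n^2/n\le K/n$, and the same holds with $y$ in place of $w$. Therefore
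\begin{equation}\label{eq:bad}
\Pb(\mathcal G^c)\le\frac{16K+4s+64K^3+256K^3b^{-2}}n\le\frac{336K^3b^{-2}+4s}n .
\end{equation}

Now condition on a value of $(y,w,z)$ in $\mathcal G$, which does not change the law of $t_d$. For $t\ge1/K$ let $x(t)=w+tz$. Then
\[
\langle x(t),z\rangle_n\ge-\frac1{8K}+\frac1{2K}=\frac3{8K},
\]
and in particular $x(t)\ne0$. Define the smooth functions
\[
\gamma(t)=\frac{\langle y,x(t)\rangle_n}{|x(t)|_n^2},\qquad
\rho(t)=|y|_n^2-\frac{\langle y,x(t)\rangle_n^2}{|x(t)|_n^2}.
\]
We have $\hat R_S=\rho(t_d)$. If $X_S$ has full column rank, then $\gamma(t_d)$ is the least squares coefficient of $X_d$. So the event in the lemma implies that $t_d$ belongs to
\[
J=\{t\ge1/K:\ |\gamma(t)|\ge b/2,\ \rho(t)\in I\}.
\]
For $t\in J$ we have $|\langle y,z\rangle_n|\le|\gamma(t)|/(8K)$, and hence
\[
\rho'(t)=2\gamma(t)^2\langle x(t),z\rangle_n-2\gamma(t)\langle y,z\rangle_n\ge\frac{\gamma(t)^2}{2K}\ge\frac{b^2}{8K}.
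\]
If $J$ is not empty, then $\rho$ is not constant. For every $c$, multiplying $\rho(t)=c$ by $|x(t)|_n^2$ then gives a nontrivial polynomial equation of degree at most two. So $\rho$ takes each value at most twice, and a change of variables yields
\[
\frac{b^2}{8K}\,\mathrm{Leb}(J)\le\int_J\rho'(t)\,dt=\int_I\#\{t\in J:\rho(t)=c\}\,dc\le2|I| .
\]
The density of $t_d$ is at most $K$, so $t_d\in J$ has conditional probability at most $16K^2|I|/b^2$. Adding \eqref{eq:bad} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use three known inequalities, in which $C$ is an absolute constant and $x\ge1$.
\begin{enumerate}
\item[(F1)] \citep[Theorem 3.1]{oliveira} Let $Z\in\R^{n\times q}$ have i.i.d.\ rows with $\Ex(Z\theta)_1^4\le K(\Ex(Z\theta)_1^2)^2<\infty$ for all $\theta$. If $n\ge CK(q+x)$, then with probability at least $1-\exp(-x)$ we have $|Z\theta|_n^2\ge\frac12\Ex(Z\theta)_1^2$ for all $\theta$.
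\item[(F2)] \citep{hsu} Let $\varepsilon$ be as in Assumption~\ref{ass:finite}(ii), and let $\Pi$ be a fixed orthogonal projection of rank at most $q$. Then $|\Pi\varepsilon|_n^2\le K(2q+3x)/n$ with probability at least $1-\exp(-x)$.
\item[(F3)] \citep[Bernstein's inequality, Section 2.8]{vershynin} For such $\varepsilon$ and $n\ge x$, we have $\big||\varepsilon|_n^2-\Ex\varepsilon_1^2\big|\le CK\sqrt{x/n}$ with probability at least $1-2\exp(-x)$.
\end{enumerate}
We choose $C_1$ first and then $C_2$, both sufficiently large in terms of $K$. In particular, \eqref{eq:n} implies $n\ge s+\ell$.

\paragraph{Step 1: upstream sets.} Let $\mathcal T=\{S\cup S^*:S\subseteq A,\ |S|\le s\}$. This family has at most $N$ members, each of size at most $2s$. Fix an environment, and let $\Pi_T$ project onto the column space of $X_T$. Apply (F1), and (F2) conditionally on $X_A$, to each $T\in\mathcal T$ with $x=\ell+\log N$. By \eqref{eq:n}, outside an event of probability $2\exp(-\ell)$, all $T\in\mathcal T$ satisfy
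\begin{equation}\label{eq:design}
|X_T\theta|_n^2\ge\frac{|\theta|_2^2}{2K}\ \text{ for all }\theta,\qquad|\Pi_T\varepsilon|_n^2<\frac{b^2}{32K}.
\end{equation}
Next, $\hat R^e_{S^*}=|\varepsilon|_n^2-|\Pi_{S^*}\varepsilon|_n^2$. By (F2) and (F3) with $x=\ell$, outside an event of probability $3\exp(-\ell)$,
\begin{equation}\label{eq:true}
|\hat R^e_{S^*}-\sigma_e^2|\le CK\sqrt{\frac\ell n}+\frac{K(2s+3\ell)}n\le\frac\eta2 .
\end{equation}
So \eqref{eq:design} and \eqref{eq:true} hold in all environments with probability at least $1-5E\exp(-\ell)=1-\alpha/2$. We work on this event for the rest of the step.

For $T\in\mathcal T$ we have $X_T(\hat\beta_T-\beta_T)=\Pi_T\varepsilon$, where $\beta_T$ is the restriction of $\beta$ to $T$. By \eqref{eq:design},
\begin{equation}\label{eq:coef}
|\hat\beta_T-\beta_T|_2<b/4 .
\end{equation}
Hence $S^*$ is strong in every environment, and by \eqref{eq:true} it is retained. By \eqref{eq:coef}, no candidate $S\subseteq A$ that strictly contains $S^*$ is strong.

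Now let a candidate $S\subseteq A$ omit a parent $u$, and put $T=S\cup S^*$. Extend $\hat\beta_S$ by zeros to $T$. By \eqref{eq:coef}, the $u$-th entry of $\hat\beta_T-\hat\beta_S$ exceeds $3b/4$ in absolute value. Pythagoras' theorem and \eqref{eq:design} give
\[
\hat R_S=\hat R_T+|X_T(\hat\beta_T-\hat\beta_S)|_n^2\ge\hat R_T+\frac{9b^2}{32K},
\]
whereas
\[
\hat R_{S^*}\le|\varepsilon|_n^2=\hat R_T+|\Pi_T\varepsilon|_n^2<\hat R_T+\frac{b^2}{32K}.
\]
So $\hat R^e_S>\hat R^e_{S^*}$ in every environment. We have shown that $S^*$ is the unique minimizer of $\sum_e\hat R^e_S$ among the retained subsets of $A$.

\paragraph{Step 2: sets with a downstream covariate.} Let $p$ be the bound of Lemma~\ref{lem:ball} for $|I|=2\eta$. Since $n\ge s+\ell$, there is a constant $C_3$, depending only on $K$ and $C_1$, such that
\[
p\le\frac{C_3}{b^2}\sqrt{\frac{s+\ell}n}\le\frac12\left(\frac N\alpha\binom Em\right)^{-\frac1{m-1}} .
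\]
The second inequality follows from \eqref{eq:n} once $C_2\ge4C_3^2$.

Fix a candidate $S\not\subseteq A$, a set $G$ of $m$ environments, and $e_0\in G$. If $S$ is retained because of the environments in $G$, then for each $e\in G\setminus\{e_0\}$ it is strong in $e$ and $|\hat R^e_S-\hat R^{e_0}_S|\le\eta$. Given the data of $e_0$, these $m-1$ events are independent, and each has probability at most $p$. By a union bound over $S$ and $G$,
\[
\Pb(\text{some }S\not\subseteq A\text{ is retained})\le N\binom Em p^{m-1}\le\frac\alpha2 .
\]
Together with Step 1 this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The models.} Draw the following independently: a uniform $k$-element set $S\subseteq[D]$, a variance $\sigma^2$ uniform on $[2,3]$, scales $t^e_d$ uniform on $[1,2]$, and standard Gaussian vectors $H^e,\xi^e_d,\zeta^e\in\R^n$, for $e\in[E]$ and $d\in[D]$. Put
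\[
\kappa^e_S=\Big(1+\sum_{u\in S}(t^e_u)^{-2}\Big)^{-1}\in(0,1),\qquad
\nu^e=\begin{cases}\sigma^2-\kappa^e_S&\text{if }e\le m,\\ 1&\text{if }e>m,\end{cases}
\]
so that $\nu^e\in[1,3]$. The observations are
\[
X^e_d=H^e+t^e_d\xi^e_d,\qquad Y^e=H^e+\sqrt{\nu^e}\,\zeta^e .
\]

We claim that, conditionally on $S$, $\sigma^2$ and the scales $t^e_u$ with $u\in S$, this model satisfies Assumption~\ref{ass:finite} with $S^*=A=S$. Gaussian conditioning gives $\Ex[H^e\mid X^e_S]=\sum_{u\in S}\beta^e_uX^e_u$ with
\[
\beta^e_u=\frac{\kappa^e_S}{(t^e_u)^2}\ge\frac1{4(1+k)}\ge b ,
\]
and each entry of $H^e$ has conditional variance $\kappa^e_S$. Thus $\varepsilon^e=Y^e-\sum_{u\in S}\beta^e_uX^e_u$ is independent of $X^e_S$ and has i.i.d.\ centered Gaussian entries of variance $\kappa^e_S+\nu^e\le3$. This variance equals $\sigma^2$ for $e\le m$. We have verified (i), (ii) and the condition on equal variances.

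The rows of $X^e_S$ are centered Gaussian, and their covariance has all eigenvalues at least one. This gives (iii). For $d\notin S$ take $W_d=H^e$, with any ordering. The scale $t^e_d$ is still uniform on $[1,2]$, and $t^e_d$ and $\xi^e_d$ enter no variable other than $X^e_d$. Also $\|W_d\|^2=1$ and $\|Y^e\|^2\le4$. This gives (iv).

Causally, we first generate $X^e_S$ and then $Y^e$. The hidden mediator $H^e$ is drawn from its Gaussian conditional law given $(X^e_S,Y^e)$, and the other covariates are generated last. The parents of the target are then exactly $S$.

It now suffices to bound $\Pb(\hat S=S)$ under the joint distribution, since this is an average of success probabilities in admissible models.

\paragraph{The bound.} Let $\mathcal I$ consist of all $t^e_d$, $H^e$ and $\xi^e_d$, the vectors $\zeta^e$ with $e=1$ or $e>m$, and the internal randomness of the estimator. It is independent of $(S,\sigma^2,\zeta^2,\dots,\zeta^m)$. With $Z^e=\sqrt{\nu^e}\,\zeta^e$, the estimate $\hat S$ is a function of $\mathcal I$ and
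\[
O=(\nu^1,Z^2,\dots,Z^m).
\]
Let $p_\nu$ be the density of $\mathcal N(0,\nu I_n)$, and let $\bar p=\sup_{\nu\in[1,3]}p_\nu$ be the envelope familiar from universal coding \citep{shtarkov}. Given $\mathcal I$ and $S$, the density of $O$ at $(\nu,z^2,\dots,z^m)$ is
\[
\mathbf 1\{\nu+\kappa^1_S\in[2,3]\}\prod_{e=2}^mp_{\nu+\kappa^1_S-\kappa^e_S}(z^e)\ \le\ \mathbf 1\{\nu\in[1,3]\}\prod_{e=2}^m\bar p(z^e).
\]
The right side does not depend on $S$. For fixed $\mathcal I$, the regions of $O$ on which the estimator returns different sets are disjoint. Summing over $S$ and averaging over $\mathcal I$ therefore gives
\[
\Pb(\hat S=S)\le2\Big(\int\bar p\Big)^{m-1}\Big/\binom Dk .
\]

It remains to show that $\int\bar p\le\sqrt{2n}$. Pointwise, $\bar p\le p_1+\int_1^3(\partial_\nu p_\nu)_+\,d\nu$. Under $p_\nu$, the score
\[
\partial_\nu\log p_\nu(z)=\frac{|z|_2^2/\nu-n}{2\nu}
\]
has mean zero and variance $n/(2\nu^2)$. By the Cauchy--Schwarz inequality,
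\[
\int(\partial_\nu p_\nu)_+\,dz=\frac12\int|\partial_\nu p_\nu|\,dz\le\frac{\sqrt n}{2\sqrt2\,\nu}.
\]
Hence
\[
\int\bar p\le1+\frac{\log3}{2\sqrt2}\sqrt n\le1.39\sqrt n\le\sqrt{2n}.\tag*{\qed}
\]

\begin{rem}
Given all scales, each environment above is a nondegenerate Gaussian distribution. It is thus also a fully observed linear Gaussian structural equation model, with the order $S$, target, remaining covariates. For $m=E$, the bound of Theorem~\ref{thm:lower} therefore also applies to the worst case over the model class of \citet{mey}.
\end{rem}

\subsection{Proof of Corollary~\ref{cor:rate}}

Choose $1\le k\le s$ with $\binom Dk\ge N/(s+1)$. By Theorem~\ref{thm:lower}, a success probability of at least $1/2$ requires $(2n)^{(m-1)/2}\ge\binom Dk/4$. Since $4^{2/(m-1)}\le16$, this gives
\[
n^*\ge\frac1{32}\Big(\frac N{s+1}\Big)^{\frac2{m-1}} .
\]
Theorem~\ref{thm:upper} bounds $n^*$ from above by the right side of \eqref{eq:n}, rounded up. Part (a) follows from $N=\Theta(D^s)$, and part (b) from $N=2^D$ and $2/(m-1)\le2$. \qed

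\end{document}
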